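\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\X}{\widetilde X}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Two i.i.d.\ rows are enough:\\ a short proof of the theorem of Gregoratti and Maran}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gregoratti and Maran proved that a real $n\times n$ random matrix with i.i.d.\ rows, $n\ge2$, has least singular value below $\epsilon$ with probability at least of order $\epsilon$ as $\epsilon\to0$, and that its condition number has infinite mean. We prove both facts in a few lines, for an arbitrary law of the rows, by fixing all rows but two and using the Cauchy--Schwarz inequality once. The proof gives explicit bounds, and the one for the Euclidean condition number depends neither on the law nor on $n$. For $N\times n$ matrices with i.i.d.\ rows, $N\ge n\ge2$, the same argument gives a lower bound of order $\epsilon^{N-n+1}$.
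\end{abstract}

\section{Introduction}

For Gaussian matrices, the least singular value $\smin$ and the condition number $\kappa$ were studied in 1988 by Edelman \cite{Ede} and by Kostlan \cite{Kos}, who showed that $\kappa$ has infinite mean in the real square case. Much of the later work shows that $\smin$ is unlikely to be small. This needs assumptions on the law, such as isotropy and log-concavity of the rows \cite{Adam,Tik}.

In 2020 Gregoratti and Maran found that the opposite inequality needs no assumption on the law. By Theorems 5.1 and 6.1 of \cite{GM}, every real $n\times n$ random matrix $\X$ with i.i.d.\ rows, $n\ge2$, satisfies\footnote{The restriction $n\ge2$ appears in \cite[Assumption 4.1]{GM}. The constant $1\times1$ matrix $(1)$ shows that it is needed.}
\begin{itemize}
\item $\displaystyle\liminf_{\epsilon\to0^+}\Prob\big(\smin(\X)<\epsilon\big)/\epsilon>0$,
\item $\E\big[1/\smin(\X)\big]=\E\big[\|\X^{-1}\|\big]=+\infty$, in every matrix norm,
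\item $\E\big[\kappa(\X)\big]=+\infty$, in every matrix norm.
\end{itemize}
Slightly earlier, Mourtada \cite[Proposition 4]{Mou} had obtained a lower bound of order $\epsilon^N$ for $N\times n$ matrices, $n\ge2$, whose i.i.d.\ rows have the identity as second moment matrix.

The proof in \cite{GM}, which is the only one we know of, studies the law of the normal vector $Y$ to $n-1$ rows. It introduces the $m$-dimensional \emph{mould} of a law, the set where its lower $m$-dimensional density is positive. Dyadic subdivision and inner regularity show that this set has full measure for any law on $\R^m$. This density theorem is transferred to the sphere where $Y$ lives. It yields pointwise asymptotic estimates, which are then made uniform on a set of positive probability. Finally, two changes of measure deal with large rows and with small rows.

Our aim is to show that all these steps can be dropped. Once $n-2$ rows are fixed, each of the two remaining rows determines a normal vector, and these are \emph{two i.i.d.\ points on the same half circle}. If the half circle is cut into $k$ equal arcs, they fall in the same arc with probability at least $1/k$. When they do, the matrix is nearly singular. This is Lemma \ref{two}, our only tool. For i.i.d.\ rows $X_1,\dots,X_n$ in $\R^n$, $n\ge2$, and all $\epsilon,R,t>0$, it gives
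\begin{itemize}
\item $\displaystyle\Prob\big(\smin(\X)<\epsilon\big)\ge\Prob\big(\|X_1\|_2<R\big)^2\,\frac{\epsilon}{\epsilon+\pi R}$,
\item $\displaystyle\Prob\big(\kappa_2(\X)>t\big)\ge\frac1{1+\pi t}$, where $\kappa_2$ is the Euclidean condition number.
\end{itemize}
The three statements above follow at once. The complete proof consists of Section \ref{rows} and Subsections \ref{mainlsv} and \ref{maincond}, and it uses none of the cited results. Subsection \ref{rect} treats rectangular matrices, which are left out in \cite{GM}.

The ingredients are classical. Testing a matrix on the normal to all rows but one is standard, see for instance \cite{RV}. The subtraction of a second normal in \eqref{key} also occurs in the proof of \cite[Proposition 4.5]{GM}. Inequality \eqref{birthday} is the birthday inequality for two people, and finer estimates on the closeness of two i.i.d.\ variables are due to Alon and Yuster \cite{AY}. Fixing some points and applying the pigeonhole principle to the directions of the others is the idea behind the trivial upper bound in Heilbronn's triangle problem (on this problem, see \cite{Roth}). What we add is the observation that these ingredients are enough.

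\section{Notations}

All matrices are real. For $A\in\R^{N\times n}$ with $N\ge n$ we write
\[
\smin(A)=\min_{\|y\|_2=1}\|Ay\|_2,\qquad \|A\|_2=\max_{\|y\|_2=1}\|Ay\|_2 .
\]
Every row of $A$ has Euclidean norm at most $\|A\|_2$.

If $A$ is square and invertible, then $\|A^{-1}\|_2=1/\smin(A)$, and its condition number in a matrix norm $\|\cdot\|$ is $\kappa(A)=\|A\|\,\|A^{-1}\|$. In particular $\kappa_2(A)=\|A\|_2/\smin(A)$. If $A$ is singular, we set $1/\smin(A)=\|A^{-1}\|=\kappa(A)=+\infty$. All norms on $\R^{n\times n}$ are equivalent, so it suffices to prove that the expectations above are infinite for $\|\cdot\|_2$.

\section{Two i.i.d.\ rows}\label{rows}

\begin{lem}\label{two}
Let $\X$ be an $n\times n$ random matrix, $n\ge2$, with i.i.d.\ rows $X_1,\dots,X_n$ of law $\mu$. For every Borel set $B\subseteq\R^n$ and every integer $k\ge1$,
\[
\Prob\Big(\smin(\X)\le\frac\pi k\,\|X_2\|_2\ \text{ and }\ X_2\in B\Big)\ge\frac{\mu(B)^2}{k}.
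\]
\end{lem}

\begin{proof}
By independence and Fubini's theorem, we may assume that $X_3,\dots,X_n$ are fixed vectors. As there are only $n-2$ of them, we can choose orthonormal vectors $u,v$ orthogonal to all of them. Every $x\in\R^n$ is orthogonal to a unit vector of the form
\[
y(x)=u\cos\theta(x)+v\sin\theta(x),\qquad \theta(x)\in[0,\pi).
\]
Split $B$ into the $k$ sets $B_j=\{x\in B:(j-1)\pi/k\le\theta(x)<j\pi/k\}$. By the Cauchy--Schwarz inequality, $X_1$ and $X_2$ lie in the same $B_j$ with probability
\begin{equation}\label{birthday}
\sum_{j=1}^k\mu(B_j)^2\ge\frac{\mu(B)^2}{k}.
\end{equation}
On this event $X_2\in B$ and $\|y(X_1)-y(X_2)\|_2\le\pi/k$. Since $y(X_1)$ is orthogonal to all the rows other than $X_2$, and $y(X_2)$ is orthogonal to $X_2$, we get
\begin{equation}\label{key}
\smin(\X)\le\|\X y(X_1)\|_2=\big|X_2\cdot\big(y(X_1)-y(X_2)\big)\big|\le\frac\pi k\,\|X_2\|_2,
\end{equation}
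as required.
\end{proof}

\begin{rem}
No question of measurability or degeneracy arises. A Borel choice of the angle is $\theta(x)=\operatorname{arccot}\big(-(x\cdot v)/(x\cdot u)\big)\in(0,\pi)$ if $x\cdot u\ne0$, and $\theta(x)=0$ otherwise. Fubini's theorem is applied to the event in the statement, which does not involve $u$ and $v$, so these vectors need not depend measurably on the fixed rows. The fixed rows may be linearly dependent, and for $n=2$ there are none.
\end{rem}

\section{Least singular value $\smin(\X)$}

For the least singular value we take $B$ to be a ball.

\subsection{The main result for $\smin(\X)$}\label{mainlsv}

\begin{thm}\label{lsv}
Let $\X$ be an $n\times n$ random matrix, $n\ge2$, with i.i.d.\ rows $X_1,\dots,X_n$. Choose any $R>0$ large enough that $p=\Prob(\|X_1\|_2<R)>0$. Then
\begin{equation}\label{small}
\Prob\big(\smin(\X)<\epsilon\big)\ge\frac{p^2\,\epsilon}{\epsilon+\pi R}\qquad\text{for all }\epsilon>0.
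\end{equation}
In particular, for every matrix norm,
\[
\liminf_{\epsilon\to0^+}\frac{\Prob\big(\smin(\X)<\epsilon\big)}{\epsilon}\ge\frac{p^2}{\pi R}>0,
\qquad
\E\bigg[\frac1{\smin(\X)}\bigg]=\E\big[\|\X^{-1}\|\big]=+\infty.
\]
\end{thm}

\begin{proof}
Apply Lemma \ref{two} with $B=\{x:\|x\|_2<R\}$ and $k=\lceil\pi R/\epsilon\rceil$. With probability at least $p^2/k\ge p^2/(1+\pi R/\epsilon)$ we have $\smin(\X)<\pi R/k\le\epsilon$. This is \eqref{small}. Setting $\epsilon=1/t$ and integrating,
\[
\E\bigg[\frac1{\smin(\X)}\bigg]=\int_0^\infty\Prob\Big(\smin(\X)<\frac1t\Big)\,dt\ge\int_0^\infty\frac{p^2\,dt}{1+\pi Rt}=+\infty.\qedhere
\]
\end{proof}

\subsection{Additional result for $\smin(\X)$ in the rectangular case}\label{rect}

When there are more rows than columns, we ask more normals to fall in the same arc.

\begin{prop}
Let $\X$ be an $N\times n$ random matrix, $N\ge n\ge2$, with i.i.d.\ rows $X_1,\dots,X_N$. Let $d=N-n+1$, $R>0$ and $p=\Prob(\|X_1\|_2<R)$. Then
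\[
\Prob\big(\smin(\X)<\epsilon\big)\ge p^{d+1}\bigg(\frac{\epsilon}{\epsilon+\pi R\sqrt d}\bigg)^{d}\qquad\text{for all }\epsilon>0.
\]
\end{prop}

\begin{proof}
Let $\mu$ be the law of the rows, $B=\{x:\|x\|_2<R\}$ and $k=\lceil\pi R\sqrt d/\epsilon\rceil$. Fix the last $n-2$ rows and define $y$ and $B_1,\dots,B_k$ as in the proof of Lemma \ref{two}. By convexity, the remaining rows $X_1,\dots,X_{d+1}$ all lie in the same $B_j$ with probability $\sum_j\mu(B_j)^{d+1}\ge p^{d+1}/k^d$. On this event
\[
\smin(\X)^2\le\|\X y(X_1)\|_2^2=\sum_{i=2}^{d+1}\big|X_i\cdot\big(y(X_1)-y(X_i)\big)\big|^2<d\Big(\frac{\pi R}{k}\Big)^2\le\epsilon^2 .
\]
Since $k\le1+\pi R\sqrt d/\epsilon$, Fubini's theorem gives the claim.
\end{proof}

The exponent $d$ cannot be lowered in general, as the following standard computation shows. If $\|\X y\|_2<\epsilon$ for a unit vector $y$, then some coordinate of $y$ has modulus at least $n^{-1/2}$. The corresponding column then lies within distance $\sqrt n\,\epsilon$ of the span of the other columns. For i.i.d.\ standard Gaussian entries, each of these $n$ distances is distributed as the norm of a standard Gaussian vector in $\R^d$. Hence $\Prob(\smin(\X)<\epsilon)\le C_{N,n}\,\epsilon^d$ in this case.

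\section{Condition number $\kappa(\X)$}

For the condition number we take $B$ to be the whole space.

\subsection{The main result for $\kappa(\X)$}\label{maincond}

\begin{thm}\label{cond}
Let $\X$ be an $n\times n$ random matrix, $n\ge2$, with i.i.d.\ rows. Then
\begin{equation}\label{tail}
\Prob\big(\kappa_2(\X)>t\big)\ge\frac1{1+\pi t}\qquad\text{for all }t>0.
\end{equation}
In particular, $\E\big[\kappa(\X)\big]=+\infty$ for every matrix norm.
\end{thm}

\begin{proof}
Since $\|X_2\|_2\le\|\X\|_2$, Lemma \ref{two} with $B=\R^n$ gives $\Prob\big(\kappa_2(\X)\ge k/\pi\big)\ge1/k$. Take $k=\lfloor\pi t\rfloor+1$ to get \eqref{tail}, and integrate over $t>0$.
\end{proof}

\subsection{Additional result for $\kappa(\X)$ in the plane}

No bound valid for all laws and all $n\ge2$ can improve on \eqref{tail} by more than a factor $4$ as $t\to\infty$. To see this, let $n=2$ and let the rows be uniform on the unit circle. The angle $\varphi$ between the lines they span is uniform on $[0,\pi/2]$. The eigenvalues of $\X\X^T$ are $1\pm\cos\varphi$, so $\kappa_2(\X)=\cot(\varphi/2)$ and
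\[
\Prob\big(\kappa_2(\X)>t\big)=\frac4\pi\arctan\frac1t\le\frac4{\pi t}\qquad\text{for all }t\ge1.
\]

\section{Final remarks}

Gregoratti and Maran ask for the minimal hypothesis under which their results hold. The proof of Lemma \ref{two} gives a partial answer, because it uses nothing about the law of the fixed rows. Theorems \ref{lsv} and \ref{cond} remain true, with the same proofs and constants, whenever \emph{$X_1$ and $X_2$ are i.i.d.\ and the pair $(X_1,X_2)$ is independent of $(X_3,\dots,X_n)$}. The other rows may be deterministic, differently distributed or dependent on one another. By transposition, the same holds with columns in place of rows.

We do not claim that this hypothesis is necessary. However, neither independence nor equality in law suffices alone. The identity matrix has independent rows, a uniformly random permutation matrix has exchangeable rows, and both have $\smin=\kappa_2=1$.

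\end{document}
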